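# MINIMAX SIGNAL DETECTION UNDER OSCILLATION CONSTRAINTS: THE CASE OF LOW SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lepski and Spokoiny found the minimax rate of $L_2$-detection in white noise for a univariate signal whose local oscillations have smoothness $s$ in $L_p$, $1\le p<2$, assuming $sp>1$. We determine the exact rate over their oscillation classes for all $s>0$ and in every dimension $d$. Their formula, in its $d$-dimensional form, is correct if and only if $sp>d/2$. For $sp<d/2$ the rate is $\varepsilon^{2sp/(2sp+d)}$, where $\varepsilon$ is the noise level. At $sp=d/2$ both formulas give $\varepsilon^{1/2}$, but the true rate is *faster* by an explicit power of $\ln(1/\varepsilon)$, with an iterated-logarithm correction in some cases when $p=1$. No test that ignores the positions of the wavelet coefficients within each level achieves this gain. The lower bounds use priors carried by random Cantor sets. The critical rate is attained by iterating a quadratic statistic across scales.

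*Mathematics Subject Classification.* 62G10; Secondary 62G20.

*Key words and phrases.* local oscillation, minimax hypothesis testing, random Cantor set, signal detection.

## 1. Introduction

This study starts from a condition in Lepski and Spokoiny (1999). They tested the absence of a signal in white noise of level $\varepsilon$ against alternatives which are separated from zero in $L_2$ and have smoothness $s$ in $L_p$ with $p<2$. For $p=2$ the optimal rate $\varepsilon^{4s/(4s+1)}$ was known from Ingster (1982, 1993). They showed that for $p<2$ the index $s$ has to be replaced by $s''=s-\frac1{2p}+\frac14$, provided that $sp>1$. This restriction excludes every signal with a jump. We ask how far it can be relaxed, and what happens when the formula finally fails.

Later work mostly treated bodies in sequence space, see Spokoiny (1996), Ingster and Suslina (2000, 2003) and Baraud (2002). It covers wide ranges of parameters and includes adaptive and sharp results. It does not answer our question, because Lepski and Spokoiny measure smoothness by local oscillations in the *uniform* norm. For $sp>1$ this describes the usual Besov space. For $sp<1$ it gives a smaller space of bounded functions, in which the singularities are forced to cluster. Such spaces are familiar in approximation theory, see Sendov and Popov (1988), and in ergodic theory, see Keller (1985) and Saussol (2000).

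The usual least favorable prior, made of independently scattered peaks, does not live on these smaller classes. We place the peaks on a random Cantor set instead. In dimension $d$, this shows that the Lepski–Spokoiny rate remains optimal for all $sp>d/2$, and that another power of $\varepsilon$ is optimal for $sp<d/2$. In both zones the upper bound follows from known thresholding ideas, so clustering does not improve the rate.

The main finding concerns the boundary $sp=d/2$. Here clustering does help, and the rate is logarithmically *better* than the common value $\varepsilon^{1/2}$ of the two adjacent formulas. The case is a natural one. In the plane it includes a class containing the piecewise Lipschitz images whose edges are finitely many curves of bounded total length. For that class the rate is $\varepsilon^{1/2}(\ln\frac1\varepsilon)^{-1/8}$, while chi-square and levelwise thresholding tests cannot improve on $\varepsilon^{1/2}$. To our knowledge, this effect and the lower bounds for $sp<d$ are new.

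Several ideas are borrowed. Reducing a lower bound to the overlap of two random supports is standard; for structured supports see Arias-Castro et al. (2008) and Addario-Berry et al. (2010). Our overlap recursion is modeled on the electrical treatment of percolation on trees by Lyons (1992). Random-tree wavelet priors were used for imaging by Kekkonen et al. (2021). The critical test was suggested by the quadratic and multilinear forms with which Giacomin et al. (2010) and Berger and Lacoin (2018) proved marginal relevance of disorder in pinning models. One endpoint case uses a theorem of Cohen et al. (2003).

Section 2 states the results and Section 3 describes the tests. Section 4 contains comments, and Section 5 the proofs.

## 2. The minimax rate of testing

### 2.1. The model

We observe
$$dX(t)=f(t)\,dt+\varepsilon\,dW(t),\qquad t\in[0,1]^d,$$
where $dW$ is standard Gaussian white noise. We write $P_f$ for the law of $X$ and $\|\cdot\|$ for the $L_2$-norm.

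### 2.2. The null and the alternative

Fix $1\le p<2$, $1\le q\le\infty$, $s,M>0$ and an integer $m\ge0$ such that
$$\text{either } s<m+1,\qquad\text{or } s=m+1\text{ and } q=\infty. \tag{2.1}$$
These assumptions are in force throughout. Let
$$\operatorname{osc}f(x,h)=\inf_P\ \sup\{|f(y)-P(y)|:\ y\in[0,1]^d,\ |y-x|_\infty\le h\},$$
where $P$ runs over the polynomials of degree at most $m$. Put
$$\|f\|_{\mathcal A}=\|f\|_p+\Big[\int_0^1\big(h^{-s}\|\operatorname{osc}f(\cdot,h)\|_p\big)^q\,\frac{dh}h\Big]^{1/q},$$
with a supremum if $q=\infty$, and $\mathcal A=\{f:\|f\|_{\mathcal A}\le M\}$. We test
$$H_0:\ f=0\qquad\text{against}\qquad H_1:\ f\in\mathcal A,\ \|f\|\ge\varrho .$$

*Remark 2.1.* Lepski and Spokoiny take $d=1$ and the largest integer $m<s$. This choice satisfies (2.1) unless $s$ is an integer and $q<\infty$. In that case only polynomials have a finite norm.

### 2.3. The error probabilities

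For a test $\phi$ with values in $\{0,1\}$, set
$$\alpha_0(\phi)=P_0(\phi=1),\qquad \alpha_1(\phi,\varrho)=\sup_{f\in\mathcal A,\ \|f\|\ge\varrho}P_f(\phi=0).$$
We seek the fastest decay of $\varrho$ for which both errors can be kept below prescribed levels as $\varepsilon\to0$.

### 2.4. The main results

Let $L=\lceil\log_2(1/\varepsilon)\rceil$ and $s''=s-\frac d{2p}+\frac d4$. Put $K=(\ln L)^{1-1/q}$ if $p=1$ and $s<m+1$, and $K=1$ otherwise. Define
$$
\varrho_\varepsilon=\begin{cases}
\varepsilon^{4s''/(4s''+d)}, & sp>d/2,\\[3pt]
\varepsilon^{1/2}\,L^{-(2-p)\left(\frac1{8p}+\frac1{4q}\right)}K^{1/4}, & sp=d/2,\\[3pt]
\varepsilon^{2sp/(2sp+d)}, & sp<d/2.
\end{cases}\tag{2.2}
$$

The first result says that this rate cannot be improved.

**Theorem 2.1.** *If $\varrho'_\varepsilon/\varrho_\varepsilon\to0$, then all tests $\phi_\varepsilon$ satisfy*
$$\liminf_{\varepsilon\to0}\,[\alpha_0(\phi_\varepsilon)+\alpha_1(\phi_\varepsilon,\varrho'_\varepsilon)]\ge1. \tag{2.3}$$

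The second says that it is attained.

**Theorem 2.2.** *Let $\alpha_0,\alpha_1\in(0,1)$. There is a constant $c_1$, depending only on $\alpha_0,\alpha_1,d,m,s,p,q,M$, such that the tests $\phi^*_\varepsilon$ of Section 3 satisfy*
$$\limsup_{\varepsilon\to0}\alpha_0(\phi^*_\varepsilon)\le\alpha_0,\qquad\limsup_{\varepsilon\to0}\alpha_1(\phi^*_\varepsilon,c_1\varrho_\varepsilon)\le\alpha_1 .$$

The first and third exponents in (2.2) coincide only at $sp=d/2$. Hence the Lepski–Spokoiny formula gives the minimax rate exactly when $sp>d/2$.

The third result identifies the source of the logarithmic gain. Call a test *symmetric* if its decision is unchanged when the empirical wavelet coefficient vectors $X_Q$ of Section 3.2 are permuted within each level.

**Theorem 2.3.** *Let $sp=d/2$ and $\varrho'_\varepsilon=o(\varepsilon^{1/2})$. Then all symmetric tests satisfy (2.3).*

## 3. A test procedure

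### 3.1. Preliminaries

We use the abbreviations
$$\beta=\frac{sp}d,\qquad \eta=\beta+\frac p2-1,\qquad\gamma=\frac12+\frac pq .$$
Note that $\gamma<5/2$. The letters $C,c$ denote positive constants independent of $\varepsilon$ and $f$, and $\asymp$ means equality up to such constants. We always take $\varepsilon$ small enough.

Define the integer $k$ by $2^{k/2}\le\varrho_\varepsilon^2/\varepsilon^2<2^{(k+1)/2}$. From (2.2),
$$
\begin{aligned}
&2^{-k(\eta+1/2)}\asymp\varepsilon^p&&\text{if }\beta>1/2,\\
&2^{-k\beta}\asymp\varrho_\varepsilon^2&&\text{if }\beta<1/2,\\
&\varrho_\varepsilon^{2p}=\varepsilon^pK^{p/2}L^{-\gamma(1-p/2)},\quad k=2L+O(\ln L)&&\text{if }\beta=1/2.
\end{aligned}\tag{3.1}
$$

The following heuristics are not used in the proofs. Suppose that $f\in\mathcal A$ consists of narrow peaks of height $a$. The oscillation notices a peak at every scale above its width. So the peaks can occupy only about $n_j=a^{-p}2^{j(1-\beta)}$ boxes of volume $2^{-j}$. Two independent random sets of this size share about $n_j^22^{-j}$ boxes. This number varies geometrically with $j$, except when $\beta=1/2$.

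In that exceptional case all scales are equally informative. Suppose that the standardized chi-square statistic of each occupied box has a small mean $x$. A quadratic form in these statistics, pooled over $b$ scales, has standardized mean of order $\sqrt b\,x^2$. This exceeds $x$ when $x\gg b^{-1/2}$, and the step can then be repeated on coarser scales.

### 3.2. A thresholded statistic

Let $\mathcal D_0=\{[0,1]^d\}$. Obtain $\mathcal D_{j+1}$ by halving all boxes of $\mathcal D_j$, using the coordinate directions cyclically. A box $Q\in\mathcal D_j$ has *level* $j$, volume $|Q|=2^{-j}$ and sides of order $2^{-j/d}$.

Consider the functions on $Q$ which are polynomials of degree at most $m$ on each half of $Q$ and are orthogonal to all polynomials of degree at most $m$. They form a space of dimension $\kappa=\binom{m+d}d$. Choose orthonormal bases in these spaces, translates of one another within each level.

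Let $\theta_Q\in\mathbb R^\kappa$ and $X_Q\sim N(\theta_Q,\varepsilon^2I_\kappa)$ be the true and empirical coefficient vectors. Put
$$e_Q=|\theta_Q|^2,\qquad\chi_Q=\varepsilon^{-2}|X_Q|^2 .$$
Define $e_*$ and $\chi_*$ likewise from the polynomials on $[0,1]^d$. All the $\chi$'s are independent, and $\|f\|^2=e_*+\sum_Qe_Q$.

With $\tau_l=16(l-k)_+$, set
$$T=\chi_*-\kappa+\sum_{l\ge0}\sum_{Q\in\mathcal D_l}\big[(\chi_Q-\tau_l)_+-E_0(\chi_Q-\tau_l)_+\big].$$
Statistics of this type appear in Spokoiny (1996) and Cai and Low (2005).

### 3.3. An iterated quadratic statistic

This part is needed only for $\beta=1/2$. Let
$$k'=2L+\lceil4\log_2L\rceil,\qquad I=\lceil\log_2(5\log_2L)\rceil .$$
Starting from $j_0=L$, define for $1\le i\le I$
$$b_i=\lfloor2^{-i-2}L\rfloor,\qquad j_i=j_{i-1}-2b_i,\qquad\mathcal G_i=\{j_i,\dots,j_i+b_i-1\}.$$
Then $j_I\ge L/2$. For $u,v\in\mathcal D_{j_{i-1}}$ put
$$H_i(u,v)=\sum_{j\in\mathcal G_i}2^{j/2}\,\mathbf 1(u\text{ and }v\text{ lie in the same box of }\mathcal D_j).$$

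Fix $l\in(k,k']$. We define variables $Z_i$ on $\mathcal D_{j_i}$ and extend them additively to unions of boxes:
$$Z_0(u)=(2\kappa\,2^l)^{-1/2}\sum_{Q\in\mathcal D_l,\ Q\subset u}(\chi_Q-\kappa),\qquad u\in\mathcal D_L,$$
$$Z_i(Q)=\frac12Z_{i-1}(Q)+\frac1{10\sqrt{b_i}}\sum_{u\ne v}H_i(u,v)Z_{i-1}(u)Z_{i-1}(v),\qquad Q\in\mathcal D_{j_i}. \tag{3.2}$$
The last sum is over ordered pairs of boxes of $\mathcal D_{j_{i-1}}$ contained in $Q$. Finally, let $T_l=Z_I([0,1]^d)$.

### 3.4. A test

Let $\phi=\mathbf 1(T>C_02^{k/2})$, where $C_0$ is a large constant depending on $\alpha_0$ and $\kappa$. For $\beta\ne1/2$ we take $\phi^*_\varepsilon=\phi$.

For $\beta=1/2$ we take $\phi^*_\varepsilon=\max(\phi,\phi')$. Here $\phi'=1$ if, for some $l\in(k,k']$, either $T_l>L^2/2$, or $|R|^{-1/2}Z_0(R)>L^2/2$ for some box $R$ of level at most $L$.

## 4. Some further remarks

### 4.1. Two critical examples

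For $d=1$, $p=1$, $s=1/2$, $q=\infty$, the minimax rate is
$$\varepsilon^{1/2}\big(\ln\tfrac1\varepsilon\big)^{-1/8}\big(\ln\ln\tfrac1\varepsilon\big)^{1/4}.$$
For $d=2$, $s=p=1$, $m=0$, $q=\infty$, the constraint on the oscillations is $\int\operatorname{osc}f(x,h)\,dx\le Ch$. This is the image class of the introduction, with rate $\varepsilon^{1/2}(\ln\frac1\varepsilon)^{-1/8}$.

### 4.2. Classical Besov balls

The gain disappears if oscillations are replaced by the usual $L_p$-moduli of smoothness. At $sp=d/2$ no test can then improve on $\varepsilon^{1/2}$, even for uniformly bounded signals, see Remark 5.1. The two definitions of smoothness thus lead to different minimax rates at this point.

### 4.3. Open questions

Our tests use the parameters of the class, and we treat neither adaptation nor exact constants. At $sp=d/2$ the least favorable peaks have volume $\varepsilon^2$ up to logarithms. This corresponds to roughly one observation in a regression model, so discrete models need a separate study.

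## 5. Proofs of Theorems 2.1–2.3

### 5.1. Proof of Theorem 2.1

We first describe a *Cantor signal*. It is determined by a root box in $\mathcal D_r$, a final level $l>r$, a height $a>0$, and a nondecreasing 1-Lipschitz function $g$ on $\{r,\dots,l\}$ with $g(r)=0$. Put $n_j=2^{\lfloor g(j)\rfloor}$, and $n_j=1$ for $j<r$. Then $n_{j+1}\in\{n_j,2n_j\}$.

Let $\mathcal S_r$ consist of the root. If $n_{j+1}=2n_j$, let $\mathcal S_{j+1}$ contain both halves of each box of $\mathcal S_j$. Otherwise let it contain one half of each box, chosen uniformly and independently. Thus $\#\mathcal S_j=n_j$.

Fix a smooth function $G$ with compact support in $(0,1)^d$ and $\|G\|=1$, orthogonal to the polynomials of degree at most $m$. Let $G_Q$ be its copy on $Q$ under the natural affine change of variables. With independent uniform signs $\xi_Q$, set
$$f=a\sum_{Q\in\mathcal S_l}\xi_QG_Q,\qquad\text{so that}\qquad\|f\|^2=a^2n_l2^{-l}.$$

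**Lemma 5.1.** *Let $\nu=p(m+1-s)/d$ and*
$$\Theta_j=a^pn_j2^{-j(1-\beta)}\quad(0\le j\le l),\qquad\Theta_j=\Theta_l\,2^{-\nu(j-l)}\quad(j>l).$$
*Then $\|f\|_{\mathcal A}^p\le C\|(\Theta_j)\|_{\ell_{q/p}}$. For $p=1$ the same bound holds for a sum of Cantor signals, with their sequences $\Theta$ added.*

*Proof.* Let $2^{-(j+1)/d}<h\le2^{-j/d}$. If $j\le l$, the oscillation is at most $Ca$. It vanishes outside the $h$-neighborhood of $n_j$ boxes of level $j$, a set of measure at most $Cn_j2^{-j}$.

If $j>l$, Taylor's formula bounds the oscillation by $Ca(h2^{l/d})^{m+1}$, and it vanishes outside a set of measure $Cn_l2^{-l}$.

In both cases $h^{-sp}\|\operatorname{osc}f(\cdot,h)\|_p^p\le C\Theta_j$. Also $\|f\|_p^p\le C\Theta_0$. The last assertion follows from the subadditivity of the oscillation. □

By (2.1), $\nu>0$ whenever $q<\infty$. So for a single Cantor signal it suffices to bound the terms with $j\le l$.

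Next put
$$\lambda_j=n_j^2\,2^{r-j},\qquad\Gamma=\sum_{j=r}^l\lambda_j^{-1},\qquad D=\varepsilon^{-4}\|f\|^4\,2^{r-l}.$$

**Lemma 5.2.** *Let $\mathcal Z$ be the likelihood ratio of the mixture $E\,P_f$ with respect to $P_0$. If $D\Gamma\le1$, then $E_0\mathcal Z^2\le1+2D$.*

*Proof.* Let $\delta=a^22^{-l}/\varepsilon^2$. Then $D=\delta^2\lambda_l$, so $\delta\le1$. If primes denote an independent copy, then
$$E_0\mathcal Z^2=Ee^{\langle f,f'\rangle/\varepsilon^2}=E(\cosh\delta)^{\#(\mathcal S_l\cap\mathcal S'_l)}\le E(1+\delta^2)^{\#(\mathcal S_l\cap\mathcal S'_l)}.$$

Condition on a box $Q$ belonging to $\mathcal S_j\cap\mathcal S'_j$. Let $1+u_j$ be the conditional mean of $(1+\delta^2)^N$, where $N$ counts the boxes of $\mathcal S_l\cap\mathcal S'_l$ inside $Q$. Then $u_l=\delta^2$, and there are two kinds of steps.

- If $n_{j+1}=n_j$, then $u_j=u_{j+1}/2$ and $\lambda_{j+1}=\lambda_j/2$.
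- If $n_{j+1}=2n_j$, then $u_j=2u_{j+1}+u_{j+1}^2$ and $\lambda_{j+1}=2\lambda_j$.

Since $(2u+u^2)^{-1}\ge(2u)^{-1}-\frac14$, in both cases
$$\frac1{\lambda_ju_j}\ge\frac1{\lambda_{j+1}u_{j+1}}-\frac1{4\lambda_j}.$$
Summing and using $\lambda_r=1$, we get $1/u_r\ge1/D-\Gamma/4\ge1/(2D)$. □

It now suffices to construct a sum $f=\sum_if_i$ of independent Cantor signals with disjoint roots such that
$$\|f\|_{\mathcal A}\le C,\qquad\|f\|\asymp\varrho_\varepsilon,\qquad\max_iD_i\Gamma_i\le C,\qquad\sum_iD_i\le C. \tag{5.1}$$
Indeed, multiply $f$ by the nonrandom number $c_\varepsilon=\varrho'_\varepsilon/\|f\|\to0$. The new signal always belongs to the alternative, and each $D_i$ is multiplied by $c_\varepsilon^4$. The likelihood ratio is a product of factors which are independent under $P_0$. Hence $E_0\mathcal Z^2\le\exp(Cc_\varepsilon^4)\to1$. Since the sum of the errors is at least $1-\frac12(E_0\mathcal Z^2-1)^{1/2}$, we obtain (2.3).

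We distinguish four cases. The first three use one Cantor signal with $r=0$ and $l=k$. For such a signal, $\|f\|\asymp\varrho_\varepsilon$ implies $D\asymp1$, so only $\|f\|$, $\|f\|_{\mathcal A}$ and $\Gamma$ need checking.

*Case 1: $\beta>1/2$.* Choose $\vartheta$ with $(1-\beta)_+<\vartheta<1/2$, and take
$$a=\varepsilon2^{k/2},\qquad g(j)=\min\{j,\ k/2-\vartheta(k-j)\}.$$
Then $\|f\|^2\asymp\varepsilon^22^{k/2}\asymp\varrho_\varepsilon^2$. For $j\le k$, using (3.1),
$$\Theta_j\le C2^{-(\vartheta+\beta-1)(k-j)},\qquad\lambda_j^{-1}\le4\big(2^{-j}+2^{-(1-2\vartheta)(k-j)}\big).$$
This gives (5.1).

*Case 2: $\beta<1/2$.* Choose $1/2<\vartheta<1-\beta$, and take $a=1$ and $g(j)=\max\{\vartheta j,\ j-\beta k\}$. Then $\|f\|^2\asymp2^{-k\beta}\asymp\varrho_\varepsilon^2$, and for $j\le k$
$$\Theta_j\le2^{-(1-\beta-\vartheta)j}+2^{-\beta(k-j)},\qquad\lambda_j^{-1}\le4\cdot2^{-(2\vartheta-1)j}.$$
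Again (5.1) follows.

For $\beta=1/2$ we use parameters $A\ge1$ and $0<w\le1$ with $A\le2^{l/2-r}$, and the profile
$$2^{g(j)}=\min\Big\{2^{j-r},\ \max\big\{1,\ Aw2^{j/2},\ A2^{j-l/2}\big\}\Big\}. \tag{5.2}$$
Here $n_l\asymp A2^{l/2}$ and $4\lambda_j\ge\min\{2^{j-r},2^rA^2w^2\}$. Therefore
$$
\begin{gathered}
\|f\|^2\asymp a^2A\,2^{-l/2},\qquad\Gamma\le8+\frac{4(l+1)}{2^rA^2w^2},\\
\Theta_j\le a^p\big(2^{-j/2}+Aw+A2^{-(l-j)/2}\big)\qquad(0\le j\le l).
\end{gathered}\tag{5.3}
$$

*Case 3: $\beta=1/2$ and $K=1$.* Take $A=L^\gamma$, $a=A^{-1/p}$ and $w=L^{-p/q}$. By (5.3) and Lemma 5.1,
$$\|f\|^p_{\mathcal A}\le C(1+wL^{p/q})\le C.$$
Since $A^2w^2=L$, we have $\Gamma\le C$. Finally, (3.1) gives
$$\|f\|^2\asymp L^{-\gamma(2/p-1)}\varepsilon^2\varrho_\varepsilon^{-2}=\varrho_\varepsilon^2 .$$

*Case 4: $\beta=1/2$, $p=1$ and $s<m+1$.* We superpose $J=\lfloor\frac13\log_2L\rfloor$ signals of different heights. Put $v=J^{-1/q}$ and $w=L^{-1/q}/K$, so that $Jv\asymp K$. Choose an integer $l^*$ with $2^{-l^*/2}\asymp\varrho_\varepsilon^2/(Jv^2)$. Then $l^*=2L+O(\ln L)$.

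For $i=1,\dots,J$, let $f_i$ have the profile (5.2) with
$$r_i=i,\qquad A_i=2^i,\qquad a_i=v2^{-i},\qquad l_i=l^*-2i .$$
The roots, one at each of the levels $1,\dots,J$, can be chosen disjoint.

By (5.3), $\|f_i\|^2\asymp v^22^{-l^*/2}\asymp\varrho_\varepsilon^2/J$, so $\|f\|\asymp\varrho_\varepsilon$. Since $\varrho_\varepsilon^8=\varepsilon^4K^2L^{-1-2/q}$,
$$D_i\asymp\frac{8^i\varrho_\varepsilon^8}{\varepsilon^4(Jv)^4}\asymp\frac{8^iw^2}L,\qquad\Gamma_i\le8+\frac{CL}{8^iw^2}.$$
As $8^J\le L$, the last two conditions of (5.1) hold.

For the norm, let $\nu'=\min(\nu,1/2)>0$. The sum of the sequences $\Theta$ is at most
$$v2^{-j/2}+Jvw\,\mathbf 1(j\le l^*)+Cv\sum_{i\le J}2^{-\nu'|j-l_i|}.$$
The sum over $i$ is bounded uniformly in $j$ and has $\ell_1$-norm $O(J)$, hence $\ell_q$-norm $O(J^{1/q})$. Consequently
$$\|f\|_{\mathcal A}\le C\big(v+JvwL^{1/q}+vJ^{1/q}\big)\le C.$$
This proves (5.1) in the last case, and with it the theorem. □

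### 5.2. Proof of Theorem 2.2

We begin by discretizing the smoothness condition. Put
$$\omega_Q=\inf_P\sup_Q|f-P|,\qquad\Omega_j=2^{-j(1-\beta)}\sum_{Q\in\mathcal D_j}\omega_Q^p .$$
Note that $\omega_Q\le\omega_R$ for $Q\subset R$. This monotonicity expresses the clustering.

**Lemma 5.3.** *For $f\in\mathcal A$ we have $\|(\Omega_j)\|_{\ell_{q/p}}\le C$, $\omega_Q\le C$ and $e_Q\le|Q|\omega_Q^2$. Moreover,*
$$\sum_{Q\in\mathcal D_l}e_Q\le C2^{-l\beta},\qquad\sum_{Q\in\mathcal D_l}e_Q^{p/2}\le2^{-l\eta}\,\Omega_l . \tag{5.4}$$

*Proof.* Let $j\ge d$, $h_j=2^{-\lfloor j/d\rfloor}$ and $h\in[h_j,2h_j]$. For $x\in Q\in\mathcal D_j$ we have $\omega_Q\le\operatorname{osc}f(x,h)$. Hence $\Omega_j\le Ch^{-sp}\|\operatorname{osc}f(\cdot,h)\|_p^p$. Each interval $[h_j,2h_j]$ is used for $d$ values of $j$.

The levels $j<d$ are handled by the inequality $\omega_{[0,1]^d}\le\operatorname{osc}f(x,h)$, valid for $h\ge3/4$ and $x\in[\frac14,\frac34]^d$. This gives the first two claims.

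The third holds because subtracting a polynomial does not change $\theta_Q$. The bounds (5.4) follow from these three claims. □

Next we study $T$. Let
$$B(f)=\sum_{l>k}\sum_{Q\in\mathcal D_l}\min(e_Q,\varepsilon^2\tau_l).$$

**Lemma 5.4.** *We have $E_0T=0$ and, for every $f\in L_2$,*
$$E_fT\ge\varepsilon^{-2}\big(\|f\|^2-B(f)\big),\qquad\operatorname{Var}_fT\le C\big(2^k+\varepsilon^{-2}\|f\|^2\big).$$

*Proof.* Consider one term, with $\chi=|\xi+\theta|^2$, $\xi\sim N(0,I_\kappa)$, $\delta=|\theta|^2$ and threshold $\tau$. The law of $\chi$ increases stochastically with $\delta$, and both $(x-\tau)_+$ and $x-(x-\tau)_+$ are nondecreasing. So the mean of the term lies in $[0,\delta]$. It is also at least $(\kappa+\delta-\tau)-\kappa$. It is therefore at least $\delta-\min(\delta,\tau)$.

For $\tau=0$ the variance is $2\kappa+4\delta$. For $\tau\ge16$, the Gaussian Poincaré inequality bounds it by $4E\chi\mathbf 1(\chi>\tau)$. If $\delta>\tau/4$, this is at most $C\delta$. Otherwise $\chi>\tau$ implies $|\xi|^2>\tau/4$ and $\chi\le4|\xi|^2$, which gives the bound $Ce^{-\tau/16}$.

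Since $\sum_{l>k}2^le^{-(l-k)}\le C2^k$, the series defining $T$ converges in mean square, and the lemma follows. □

By Chebyshev's inequality, $P_0(\phi=1)\le\alpha_0$ for a suitable $C_0$. Likewise, for any constant $C_1$ there is $c_1$ such that
$$B(f)\le C_1\varrho_\varepsilon^2,\quad\|f\|\ge c_1\varrho_\varepsilon\qquad\Longrightarrow\qquad P_f(\phi=0)\le\alpha_1 . \tag{5.5}$$
Indeed, $y=\|f\|^2/\varepsilon^2\ge c_1^22^{k/2}$. For large $c_1$ the mean of $T$ exceeds the critical value by $y/2$, so the error is at most $C(2^k+y)/y^2\le C/c_1^2$.

If $\beta<1/2$, then (5.4) and (3.1) give $B(f)\le C2^{-k\beta}\le C\varrho_\varepsilon^2$. If $\beta>1/2$, then $\eta>0$ and
$$B(f)\le\sum_{l>k}(\varepsilon^2\tau_l)^{1-p/2}\,2^{-l\eta}\Omega_l\le C\varepsilon^{2-p}2^{-k\eta}\le C\varrho_\varepsilon^2 .$$
This proves the theorem for $\beta\ne1/2$.

From now on $\beta=1/2$, so that $\eta=(p-1)/2$. We shall show that each $f\in\mathcal A$ either is detected by $\phi'$ or satisfies $B(f)\le C\varrho_\varepsilon^2$.

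We first control the variances in (3.2). Fix $l\in(k,k']$ and write $\mu_i=E_fZ_i$. All $\mu_i$ are nonnegative, by independence and because (3.2) has no diagonal terms. For a box $R$ of level at most $L$, the moments of the noncentral chi-square law give
$$\operatorname{Var}_fZ_0(R)\le|R|+3|R|^{1/2}\mu_0(R). \tag{5.6}$$
Let $V_i=L^{2\cdot4^i}$. Since $\ln V_I=O(\ln^3L)$ and $b_I\ge cL/\ln L$,
$$V_I\le2^{b_I/2}\le2^{j_I/2}. \tag{5.7}$$

**Lemma 5.5.** *Suppose that*
$$\mu_0(R)\le L^2|R|^{1/2}\quad\text{for all boxes }R\text{ of level at most }L. \tag{5.8}$$
*Then, for $0\le i\le I$, all $Q\in\mathcal D_{j_i}$ and all boxes $R$ of level at most $j_i$,*
$$\mu_i(R)\le V_i|R|^{1/2},\qquad\operatorname{Var}_fZ_i(Q)\le|Q|+V_i|Q|^{1/2}\mu_i(Q).$$
*In particular, $\operatorname{Var}_fT_l\le1+E_fT_l$.*

*Proof.* For $i=0$ this follows from (5.6) and (5.8). For the step from $i-1$ to $i$, write $V,\mu,b,H$ for $V_{i-1},\mu_{i-1},b_i,H_i$. Fix $Q\in\mathcal D_{j_i}$, and let $u,v$ range over its sub-boxes of level $j_{i-1}$.

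The sum defining $H(u,v)$ is at most $(1-2^{-1/2})^{-1}<\sqrt{12}$ times its largest term. Hence
$$\sum_vH(u,v)^2|v|\le12b,\qquad\sum_vH(u,v)|v|=\sum_{j\in\mathcal G_i}2^{-j/2}\le4|Q|^{1/2}.$$
By the induction hypothesis,
$$F(u):=\sum_vH(u,v)\mu(v)\le bV .$$

Let $U$ be the double sum in (3.2). Then $0\le EU\le bV\mu(Q)$. As $V\ge L^2$, we get
$$\tfrac12\mu(Q)\le\mu_i(Q)\le V^2\mu(Q).$$
Summing over $Q\subset R$ proves the bound on the means.

Put $\sigma_u^2=\operatorname{Var}Z_{i-1}(u)$. The induction hypothesis yields
$$\sigma_u^2\le2V^2|u|,\qquad\sigma_u^2\sigma_v^2\le|u||v|+2V^3|Q|^{1/2}\big(\mu(u)|v|+\mu(v)|u|\big).$$
By independence,
$$
\begin{aligned}
\operatorname{Var}U&\le4\sum_u\sigma_u^2F(u)^2+2\sum_{u\ne v}H(u,v)^2\sigma_u^2\sigma_v^2\\
&\le32bV^3|Q|^{1/2}\mu(Q)+24b|Q|+96bV^3|Q|^{1/2}\mu(Q).
\end{aligned}
$$
Therefore
$$\operatorname{Var}Z_i(Q)\le\frac12\operatorname{Var}Z_{i-1}(Q)+\frac{\operatorname{Var}U}{50b}\le|Q|+4V^3|Q|^{1/2}\mu(Q).$$
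Since $4V^3\mu(Q)\le V^4\mu_i(Q)$, the induction is complete. The last assertion follows by summing over $Q\in\mathcal D_{j_I}$ and using (5.7). □

Under $H_0$, condition (5.8) is trivial, so $T_l$ is centered with variance at most 1. Also, $\zeta=|R|^{-1/2}Z_0(R)$ is a standardized chi-square variable, so $E_0e^{\zeta/2}\le2$. Hence
$$P_0(\phi'=1)\le(k'-k)\big(4L^{-4}+2^{L+2}e^{-L^2/4}\big)\to0 .$$
This settles the error of the first kind.

The next lemma is the main step. Let $\Lambda=\{2^{n/2}:n\in\mathbb Z\}$.

**Lemma 5.6.** *For every $f\in\mathcal A$ there are numbers $z(a)\ge0$, $a\in\Lambda$, with $\sum_az(a)\le CL^{-\gamma}$ and the following property. If*
$$\sum_{Q\in\mathcal D_l,\ \omega_Q>a}e_Q>128\sqrt{2\kappa}\;\varepsilon^2\,2^{l/2}a^{-p}z(a) \tag{5.9}$$
*for some $l\in(k,k']$ and $a\in\Lambda$, then $P_f(\phi'=0)\le16L^{-2}$.*

*Proof.* We first construct $z$. Let $N_j(a)$ be the number of boxes $Q\in\mathcal D_j$ with $\omega_Q>a$, and put $w_j(a)=a^pN_j(a)2^{-j/2}$. Summing a geometric series gives $\sum_aw_j(a)\le4\Omega_j$.

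Let $\mathcal G'_i$ consist of the $\lceil b_i/2\rceil$ levels of $\mathcal G_i$ with the smallest $\Omega_j$. By Lemma 5.3, $\Omega_j\le Cb_i^{-p/q}$ on $\mathcal G'_i$. Let $\bar w_i(a)$ be the average of $w_j(a)$ over $\mathcal G'_i$. For $a<\omega_{[0,1]^d}$ define
$$z(a)=a^pL^{-3}+20\sum_{i=1}^I8^{-i}b_i^{-1/2}\,\bar w_i(a),$$
and put $z(a)=0$ otherwise. Since $b_i\ge2^{-i-3}L$ and $\gamma<3$,
$$\sum_az(a)\le CL^{-3}+C\sum_i8^{-i}b_i^{-\gamma}\le CL^{-\gamma}.$$

Now assume (5.9). A variable with mean $y\ge L^2$ and variance at most $1+3y$ exceeds $L^2/2$ with probability at least $1-16L^{-2}$. If (5.8) fails, this applies to some $|R|^{-1/2}Z_0(R)$ by (5.6), and we are done. So assume (5.8). By Lemma 5.5, it suffices to prove $E_fT_l\ge L^2$.

Let $S_j$ be the union of the boxes of level $j$ with $\omega_Q>a$. These sets decrease with $j$, and by (5.9) they are nonempty for $j\le l$. Put
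$$x_i=\mu_i(S_{j_i}),\qquad\Delta=a^{-p}z(a)\ge L^{-3}.$$
Since $S_l\subset S_L$, condition (5.9) gives $x_0>128\Delta$.

Fix $i\ge1$ and write $\mu=\mu_{i-1}$, $b=b_i$. Take expectations in (3.2) and sum over $Q\subset S_{j_i}$. We restore the diagonal $u=v$ in the double sum. By Lemma 5.5 and (5.7),
$$H_i(u,u)\,\mu(u)\le3\cdot2^{(j_i+b)/2}\cdot V_{i-1}2^{-(j_i+2b)/2}\le3 .$$
The diagonal thus adds at most $\frac3{10}\mu(S_{j_i})$, which is covered by the linear term $\frac12\mu(S_{j_i})$. Consequently,
$$x_i\ge\frac1{10\sqrt b}\sum_{j\in\mathcal G_i}2^{j/2}\sum_{R\in\mathcal D_j,\ R\subset S_j}\mu(R)^2 .$$

For $j\in\mathcal G_i$ we have $\mu(S_j)\ge x_{i-1}$. By the Cauchy–Schwarz inequality, the inner sum is at least $x_{i-1}^2/N_j(a)$. Keeping only $j\in\mathcal G'_i$ and comparing harmonic and arithmetic means, we obtain
$$x_i\ge\frac{x_{i-1}^2}{10\sqrt b}\sum_{j\in\mathcal G'_i}\frac{a^p}{w_j(a)}\ge\frac{a^p\sqrt b}{20\,\bar w_i(a)}\,x_{i-1}^2\ge\frac{x_{i-1}^2}{8^i\Delta}.$$
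Hence $y_i=x_i/(8^{i+2}\Delta)$ satisfies $y_0>2$ and $y_i\ge y_{i-1}^2$. It follows that
$$E_fT_l\ge x_I\ge\Delta\,2^{2^I}\ge L^{-3}L^5=L^2 .\qquad\square$$

Lemma 5.6 deals with the large coefficients. The small ones are controlled by smoothness alone.

**Lemma 5.7.** *For $f\in\mathcal A$ and $t>0$,*
$$\sum_{k<l\le k'}\ \sum_{Q\in\mathcal D_l}e_Q\mathbf 1(e_Q\le t^2)\le CK\,t^{2-p}\,2^{-k\eta}.$$

*Proof.* By (5.4), the left side is at most $t^{2-p}\sum_{k<l\le k'}2^{-l\eta}\Omega_l$. If $p>1$, then $\eta>0$ and we sum a geometric series. If $p=1$ and $s<m+1$, Hölder's inequality gives
$$\sum_{k<l\le k'}\Omega_l\le C(k'-k)^{1-1/q}\le CK.$$

There remains the case $p=1$, $s=m+1=d/2$, $q=\infty$, in which $d\ge2$. For a dyadic cube $R$ put
$$\sigma_R(g)=|R|^{-1-1/d}\int_R\int_R|g(x)-g(y)|\,dx\,dy.$$
We use the weak-type inequality of Cohen et al. (2003, Theorem 4.1, with weight exponent zero): *if $d\ge2$ and $g\in BV(\mathbb R^d)$, then for all $t>0$ at most $C\|g\|_{BV}/t$ dyadic cubes satisfy $\sigma_R(g)>t$.*

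The $s$-th difference of $f$ at $x$, with a step of length $h$, is at most $2^s\operatorname{osc}f(x,sh)$ in modulus. Its $L_1$-norm is therefore $O(h^s)$. So all directional derivatives of order $s$, and hence all partial derivatives of that order, are measures of bounded mass on the open cube. Together with $\|f\|_1\le M$, this shows that each $\partial^\alpha f$ with $|\alpha|=m$, extended by zero, has $BV$-norm at most $C$.

Given a box $Q$, let $R$ be the smallest dyadic cube containing it, and let $h$ be its side. Each cube arises from fewer than $2^d$ boxes. The basis functions of $Q$ are bounded by $C|R|^{-1/2}=Ch^{-s}$ and annihilate polynomials of degree at most $m$. By the Poincaré inequality,
$$
\begin{aligned}
e_Q^{1/2}&\le Ch^{-s}\inf_P\|f-P\|_{L_1(R)}\\
&\le Ch^{-1}\sum_{|\alpha|=m}\inf_{c\in\mathbb R}\|\partial^\alpha f-c\|_{L_1(R)}\le C\sum_{|\alpha|=m}\sigma_R(\partial^\alpha f).
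\end{aligned}
$$
Thus $\#\{Q:e_Q>t^2\}\le C/t$ for all $t>0$. Summing over dyadic ranges of $e_Q^{1/2}$ gives $\sum_Qe_Q\mathbf 1(e_Q\le t^2)\le Ct$, as required. □

We can now finish the proof. Let $f\in\mathcal A$ and $\|f\|\ge c_1\varrho_\varepsilon$. If (5.9) holds for some $l$ and $a$, then $P_f(\phi^*_\varepsilon=0)\le16L^{-2}$.

Suppose that (5.9) always fails. Choose $t\in\Lambda$ with $t^2\asymp\varepsilon^2L^{-\gamma}/K$. If $Q\in\mathcal D_l$ and $e_Q>t^2$, then $\omega_Q>t2^{l/2}$ by Lemma 5.3. The numbers $t2^{l/2}$ are distinct elements of $\Lambda$, so
$$
\begin{aligned}
\sum_{k<l\le k'}\ \sum_{Q\in\mathcal D_l}e_Q\mathbf 1(e_Q>t^2)&\le C\varepsilon^2t^{-p}\sum_{k<l\le k'}2^{-l\eta}z(t2^{l/2})\\
&\le C\varepsilon^2t^{-p}2^{-k\eta}L^{-\gamma}.
\end{aligned}
$$
By (5.4), the levels $l>k'$ carry energy at most $C\varepsilon L^{-2}\le C\varrho_\varepsilon^2$. Add the bound of Lemma 5.7, and use $2^{-k\eta}\asymp(\varepsilon^2/\varrho_\varepsilon^2)^{p-1}$ together with (3.1). We obtain
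$$B(f)\le C\Big(\frac{\varepsilon^2}{\varrho_\varepsilon^2}\Big)^{p-1}K^{p/2}\big(\varepsilon^2L^{-\gamma}\big)^{1-p/2}+C\varrho_\varepsilon^2\le C_1\varrho_\varepsilon^2 .$$
By (5.5), $P_f(\phi^*_\varepsilon=0)\le\alpha_1$ for a suitable $c_1$. All bounds are uniform over $\mathcal A$, which completes the proof. □

### 5.3. Proof of Theorem 2.3

Take $r=0$, $l=2L$ and $a=\varrho'_\varepsilon2^{L/2}\to0$. We compare two Cantor signals with these parameters. Each has exactly $2^L$ bumps and norm $\varrho'_\varepsilon$.

The first has the profile (5.2) with $A=1$ and $w=L^{-p/q}$. By (5.3) and Lemma 5.1, $\|f\|_{\mathcal A}\le Ca$, so it belongs to the alternative.

The second has the profile $g(j)=\min(j,L)$. For it $\Gamma\le4$ and $D\le a^4$. By Lemma 5.2, the total variation distance between its mixture and $P_0$ tends to zero.

Since $G$ is orthogonal to the polynomials of degree at most $m$, both signals have $e_*=0$ and no nonzero coefficients at levels below $l$. At each level $j\ge l$, the unordered collection of vectors $\theta_Q$ depends only on the numbers of positive and negative bumps. These numbers have the same law under the two priors. A symmetric test therefore has the same average power under both. Under the second prior that power is at most $\alpha_0(\phi_\varepsilon)+o(1)$, and (2.3) follows. □

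*Remark 5.1.* The second signal satisfies $\|f\|_\infty\le Ca$. Its $L_p$-modulus of smoothness of order $m+1$ is at most $Ca\,2^{-ls/d}\min(1,h2^{l/d})^{m+1}$, so its classical Besov norm is $O(a)$. This proves the claim of Section 4.2.
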